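# Contagion Confounds Surveys Only When Homophily Reaches the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shalizi and Thomas showed by simulation that imitation on a homophilous network can make an inert trait look like a cause of behavior. We ask how much homophily this takes. For a balanced binary trait in a sparse block model with mean degree $d$ and assortativity $\theta$, the answer is $d\theta^2\ge1$. Below this threshold, every trait-blind process of influence, however complicated and however long it runs, leaves an association of order at most $n^{-1/2}$ in a population of size $n$. The ordinary test is then valid in any large survey of a vanishing fraction of the population. At and above the threshold, a simple imitation rule makes that test fail. The proof also shows that, below the threshold, no method of community discovery beats random guessing by more than a constant factor.

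## 1 Introduction: "Do they like it because of who they are?"

A survey finds that graduates prefer tea and non-graduates prefer coffee. There are at least three explanations:

1. Education changes tastes (individual-level causation).
2. The sample was unlucky (chance).
3. People copy their friends, graduates befriend graduates, and tea happened to catch on in their part of the network (contagion with homophily).

A significance test guards against the second. Shalizi and Thomas (2011, §3) drew attention to the third. They ran a noisy voter model on a network with two clusters and obtained significant regressions of choice on trait, although the trait played no part in the dynamics. They recommended checking causal stories against "neutral" models of this kind.

That advice is hard to complete, because a critic can answer the rejection of one neutral model by proposing another. We therefore ask about all of them at once. How much homophily must there be before *some* trait-blind process can mislead a survey?

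A trait-blind process can learn about traits only from the network. If its choices line up with the trait, the population has in effect carried out community discovery on itself. This points to the Kesten–Stigum threshold, where community discovery becomes possible. But a test responds to associations far too small to count as discovering a community, so the known impossibility theorems do not settle the question.

Section 2 proves the bound that is needed below the threshold. Section 3 shows that the threshold is sharp and finds how fast spurious association grows above it. Section 4 draws the consequences for surveys and community discovery, and Section 5 discusses limitations.

### 1.1 Setting and Conventions

There are $n$ individuals, with independent traits $X_i$ uniform on $\{-1,+1\}$. Given the traits, undirected ties form independently, with
$$P(A_{ij}=1\mid X)=b_{ij}(1+\theta X_iX_j),\qquad 0<\theta<1 .$$
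The *baseline* $(b_{ij})$ is a fixed symmetric matrix with zero diagonal, entries in $[0,D/n]$, and largest eigenvalue at most $d$. The numbers $d,D,\theta$ are constants, and $n\ge 2D$. Put $\lambda=d\theta^2$.

In the *plain model*, $b_{ij}=d/n$ for $i\ne j$. Asymptotically, the mean degree is then $d$ and a fraction $(1+\theta)/2$ of ties join people of the same type. A general baseline allows unequal sociability and strong communities based on other attributes independent of $X$. We condition on such attributes, and behavior may depend on them.

A random vector of choices $Y\in\mathbb R^n$ is **neutral** if $Y$ is independent of $X$ given $A$. This includes the state, at any time, of voter models, threshold models and strategic play, provided that neither the initial conditions nor the rules consult $X$. We measure association by
$$Z=\frac1{\sqrt n}\sum_i X_iY_i .$$
Choices in $\{\pm1\}$ that are independent of $X$ have $EZ^2=1$. So $EZ^2$ is the factor by which contagion inflates the variance.

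Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 How Weak Homophily Keeps Contagion from Looking Like Causation

Lee and Ogburn (2021) documented spurious associations caused by network dependence. Bhattacharya, Mukherjee and Ogburn (2024) derived limit laws for the correlation of two independent Markov random fields, including Ising models on lattices and on dense regular graphs. Those calculations specify the law of $Y$, which we leave arbitrary.

In the plain model, Decelle et al. (2011) predicted that communities become recoverable at $\lambda=1$, the threshold of Kesten and Stigum (1966). Mossel, Neeman and Sly (2015) proved that recovery is impossible for $\lambda\le1$. For binary neutral choices, their theorem says that $EZ^2=o(n)$. A second-moment calculation like theirs improves this to $O(\sqrt n)$ when $\lambda<1$ (see Section 4.2). Both bounds allow unlimited inflation.

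Going further requires control of the matrix
$$C=E[XX^\top\mid A].$$
For the dense Sherrington–Kirkpatrick spin glass, the analogous matrix has bounded operator norm throughout the high-temperature phase (El Alaoui and Gaitonde 2024; Brennecke et al. 2024). In sparse networks, high-degree nodes make that statement false. Liu et al. (2024) handle such nodes in sparse Ising models by decomposing the graph, for interactions up to a small constant fraction of the critical strength. We use a different norm and reach the threshold.

**Theorem 1.** *Let $\lambda<1$ and $q>2$. There is a finite $K=K(d,D,\theta,q)$ such that, for every $n$ and every neutral $Y$ with $\frac1n\sum_i|Y_i|^q\le1$ almost surely,*
$$EZ^2\le K .$$
*In particular, one constant serves for all neutral choices in $\{\pm1\}^n$.*

Informally, the argument runs as follows.

- Up to a scalar and a small error, $C$ is a sum of matrices $T_k$ built from paths and cycles with $k$ edges in all.
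- A row of $T_k$ is obtained from rows of $T_{k-1}$ by adding one edge.
- If a few nodes are set aside, their rows become independent, and we can show that adding an edge shrinks the norm by a factor close to $\sqrt\lambda$.

The expansion is the high-temperature expansion, used for spin glasses by Aizenman, Lebowitz and Ruelle (1987) and by Brennecke et al. Setting nodes aside is a form of the physicists' cavity method.

Since $Z^2\le n$, we may assume that $n$ is large. In the proof of Theorem 1, all $O(\cdot)$ and $o(1)$ bounds depend only on $d,D,\theta,q$ and on parameters chosen from them.

### 2.1 Information about Traits Travels along Paths

Fix $\phi\in(\theta,1)$ with $d\phi^2<1$, and put $\gamma=\theta/\phi<1$. Let $Q$ be the law under which ties are independent with probabilities $b_e$. Define
$$W_e=\frac{A_e-b_e}{1-b_e},\qquad s_e=\frac{b_e}{1-b_e}\le1 .$$
Under $Q$ the $W_e$ are independent and centered. For integers $m\ge2$ and real $p>1$,
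$$E_QW_e^2=s_e,\qquad 0\le E_QW_e^m\le s_e,\qquad E_Q|W_e|^p=b_e(1+s_e^{p-1}).\tag{1}$$

Let $G_{ij}=\phi^2s_{ij}$. The *weight* $w(H)$ of a graph or walk $H$ is the product of $G_e$ over its edges. The entries of $G$ are at most $2D/n$, and for large $n$ its operator norm is at most a constant $\lambda'<1$. Hence $(G^\ell)_{ij}\le 4D^2(\lambda')^{\ell-2}/n$ for $\ell\ge2$. So there is a constant $c\ge1$ with
$$\sum_{\ell\ge1}(G^\ell)_{ij}\le \frac cn\qquad\text{for all }i,j.\tag{2}$$
This bounds the following total weights:

- paths from a given vertex, including the trivial path, by $1+c$;
- cycles through a given vertex, by $c/n$;
- all cycles, by $c$;
- all sets of cycles, with weights multiplied, by $e^c$.

The likelihood ratio of $P(\cdot\mid X)$ to $Q$ is $\prod_{i<j}(1+\theta X_iX_jW_{ij})$. Put $T=C\cdot P(A)/Q(A)$, so that $E_P\|C\|=E_Q\|T\|$ for any norm. Expanding the product and averaging over $X$ gives
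$$T(i,j)=\sum_H\theta^{|H|}W_H,\qquad W_H=\prod_{e\in H}W_e .\tag{3}$$
The sum runs over edge sets $H$ whose odd-degree vertices are exactly $i$ and $j$, or which have none if $i=j$.

Each such $H$ is an edge-disjoint union of a path from $i$ to $j$ (the single vertex $i$ if $i=j$) and some cycles. Call $H$ *simple* if these pieces can be taken vertex-disjoint. A simple $H$ with $k$ edges has exactly $k$ vertices besides $i$.

Let $T_k(i,j)$ be the part of (3) coming from simple graphs with $k$ edges. Thus $T_0$ is the identity. Put $k_0=\lfloor\log^2n\rfloor$ and $R=T-\sum_{k\le k_0}T_k$.

**Lemma 1.** $E_Q\|R\|_F^2=O(1)$.

*Proof.* The $W_H$ are orthogonal, so each omitted $H$ contributes $\gamma^{2|H|}w(H)$ to $E_QR(i,j)^2$. We sum over $i$ and $j$.

Graphs with more than $k_0$ edges contribute at most $\gamma^{2k_0}n(1+c)e^c=o(1)$.

In a decomposition of a non-simple graph, either a cycle meets the path or two cycles meet. In the first case, cut the path at a meeting vertex. The total is at most $n(1+c)^2(c/n)e^c$. In the second case, sum over the meeting vertex. The total is at most $n(1+c)\cdot n(c/n)^2e^c$. Both are constants. ∎

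### 2.2 Individual Rows Are Small

**Lemma 2.** *For each fixed even $r$, uniformly in $i$ and $k\le k_0$,*
$$\big(E_Q\|T_k(i,\cdot)\|^r\big)^{1/r}=O(\gamma^k).$$

*Proof.* Expand $\big(\sum_jT_k(i,j)^2\big)^{r/2}$. Its terms are indexed by distinct tuples $(H_1,\dots,H_r)$ of simple graphs with $k$ edges whose paths start at $i$. Let $U$ be the union of a tuple.

A term has expectation zero unless every edge of $U$ lies in at least two of the $H_a$. In that case $2|U|\le rk$, and (1) bounds the expectation by
$$\theta^{rk}\prod_{e\in U}s_e\le\gamma^{rk}w(U).$$
Color each edge of $U$ by the set of indices $a$ for which it lies in $H_a$. The colored graph determines the tuple. It therefore suffices to bound the total weight of these colored graphs by a constant.

Call a vertex *special* if it is $i$, is an endpoint of one of the $r$ paths, or has degree at least 3 in $U$. At any other vertex of $U$, each $H_a$ has degree 0 or 2. Such a vertex has exactly two edges, of the same color. So $U$ splits into monochrome cycles without special vertices and monochrome *threads*. A thread runs from a special vertex to a special vertex, possibly the same one, and has none in its interior.

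Suppose there are $\nu$ special vertices besides $i$, and $\nu+g$ threads. The component of $i$ contains all the path endpoints. Being connected, it has at least as many threads as special vertices other than $i$. In every other component, special vertices have degree at least 3. Hence $g\ge0$.

Counting the ends of threads gives $2(\nu+g)\ge3(\nu-r)$, so $\nu\le2g+3r$. Also $\nu\le rk_0$.

Choose the special vertices, then the ends, color and route of each thread, then the remaining cycles. Put $J=2^r(\nu+1)^2c$. By (2), the total weight for given $\nu$ and $g$ is at most
$$n^\nu\,(J/n)^{\nu+g}\,e^{2^rc}\le e^{2^rc}\,J^{3r}\,(J^3/n)^g .$$
Since $\nu\le rk_0$, we have $J^3/n\le1/2$ for large $n$. Since $\nu\le 2g+3r$, both $J^{3r}$ and the number of possible $\nu$ are bounded by polynomials in $g$. The sum over $\nu$ and $g$ is therefore bounded. ∎

### 2.3 Independent Rows Behave Like Their Average

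The next lemma does not involve networks. Its proof uses Gaussian smoothing, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002; McAllester 2003). Taking $p<2$ avoids a logarithmic loss.

**Lemma 3.** *Let $1<p<2$, $0<\eta<1$ and $r\ge8/(2-p)$. Let $h_1,\dots,h_N$ be independent, finitely valued random vectors in $\mathbb R^n$, and put $\sigma^r=\frac1N\sum_uE\|h_u\|^r$. Then, with suprema over $\|f\|^2\le n$,*
$$E\sup_f\frac1N\sum_u|\langle h_u,f\rangle|^p\le\frac{1+\eta}{(1-\eta)^p}\sup_f\frac1N\sum_uE|\langle h_u,f\rangle|^p+B\Big(\sigma\sqrt{n/N}\Big)^p,$$
*where $B$ depends only on $p,\eta,r$.*

*Proof.* By rescaling, assume that $\sigma=1$ and that $f$ ranges over $\|f\|^2\le N$. Let $\hat F(f,z)$ be the fraction of indices $u$ with $|\langle h_u,f\rangle|>z$, and let $F=E\hat F$.

Fix $z\ge1$. Put $z'=(1-\eta/2)z$, $\tau=z^{(2+p)/4}$, and
$$\Delta(x)=\hat F(x,z')-(1+\eta)F(x,z').$$
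Independence and $e^\eta-1\le\eta(1+\eta)$ give $Ee^{\eta N\Delta(x)}\le1$ for every $x\in\mathbb R^n$.

Let $\zeta$ be an independent standard Gaussian vector. The relative entropy of $f+\tau\zeta$ with respect to $\tau\zeta$ is at most $N/(2\tau^2)$. The variational inequality for relative entropy gives, for all $f$ simultaneously,
$$\eta N\,E_\zeta\Delta(f+\tau\zeta)\le\frac N{2\tau^2}+\log E_\zeta e^{\eta N\Delta(\tau\zeta)} .$$
By Jensen's inequality the last term has nonpositive expectation. Hence
$$E\sup_fE_\zeta\Delta(f+\tau\zeta)\le\frac1{2\eta\tau^2}.$$

We now remove the smoothing. By Markov's inequality,
$$P_\zeta\big(\tau|\langle h_u,\zeta\rangle|>\eta z/2\big)\le\epsilon\|h_u\|^r,\qquad \epsilon=E|\zeta_1|^r\Big(\frac{2\tau}{\eta z}\Big)^r=O(z^{-2}).$$
Consequently,
$$\hat F(f,z)\le E_\zeta\hat F(f+\tau\zeta,z')+\frac\epsilon N\sum_u\|h_u\|^r,\qquad E_\zeta F(f+\tau\zeta,z')\le F(f,(1-\eta)z)+\epsilon .$$
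Combining these bounds,
$$E\sup_f\big[\hat F(f,z)-(1+\eta)F(f,(1-\eta)z)\big]\le\frac1{2\eta\tau^2}+3\epsilon=O(z^{-1-p/2}).$$

Finally use $|x|^p=\int_0^\infty pz^{p-1}\mathbf 1\{|x|>z\}\,dz$. Levels $z<1$ contribute at most 1. The terms in $F$ integrate to at most the first term of the claimed bound. The errors integrate to a multiple of $\int_1^\infty z^{p/2-2}dz$, which is finite because $p<2$. ∎

### 2.4 Each Added Edge Shrinks the Norm

Choose $p<2$ close to 2, and $\eta>0$ small, so that
$$\frac p{p-1}\le q\qquad\text{and}\qquad\kappa:=\frac{1+\eta}{(1-\eta)^{2p}}\cdot\frac{2^{2-p}\theta^p}{\phi^2}<1 .$$
This is possible because $\kappa\to\gamma^2$ as $p\to2$ and $\eta\to0$. Fix $\rho\in(\kappa^{1/p},1)$ and an even $r\ge8/(2-p)$.

Let $\omega=\sum_{\ell\ge0}G^\ell\mathbf 1$. Then $1\le\omega_i\le1+c$ and $G\omega\le\omega$ entrywise. For a matrix $M$, define
$$\|M\|_*=\sup_{\|f\|^2\le n}\Big(\frac1n\sum_i\omega_i|(Mf)_i|^p\Big)^{1/p}.$$
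This norm is at most $1+c$ times the operator norm, and hence at most $(1+c)\|M\|_F$. It does not increase when rows or columns are set to zero. Put $a_k=(E_Q\|T_k\|_*^p)^{1/p}$.

**Lemma 4.** *For large $n$ and $1\le k\le k_0$,*
$$a_k\le\rho\,a_{k-1}+O(\sqrt k\,\gamma^k).$$

*Proof.* **The diagonal.** Since $r\ge2p/(2-p)$, Hölder's inequality bounds the norm of the diagonal part of $T_k$ by $(1+c)(\frac1n\sum_i|T_k(i,i)|^r)^{1/r}$. By Lemma 2 this contributes $O(\gamma^k)$ to $a_k$. Let $T_k'$ be the off-diagonal part.

**Setting nodes aside.** Let $I$ be a uniformly random set of $N=\lceil\eta n/(k+1)\rceil$ vertices, independent of $A$. Let $T^I_{k-1}$ be the part of $T_{k-1}$ coming from graphs that avoid $I$, with zero rows and columns on $I$. For $u\in I$, put
$$h_u=\theta\sum_{v\notin I}W_{uv}\,T^I_{k-1}(v,\cdot).$$
Removing the first edge of the path shows that $h_u$ is exactly the part of $T_k'(u,\cdot)$ coming from graphs that meet $I$ only at $u$.

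Every graph in $T_k'(u,\cdot)$ has $k$ vertices besides $u$. Given $u\in I$, these avoid $I$ with a probability $\beta$ that is the same for all such graphs, and
$$\beta\ge1-\frac{k(N-1)}{n-1}\ge1-\eta .$$
Thus $E_I[h_u\mid u\in I]=\beta\,T_k'(u,\cdot)$. Apply Jensen's inequality to each row, average over $u$, and take the supremum over $f$:
$$\|T_k'\|_*^p\le(1-\eta)^{-p}\,E_I\sup_f\frac1N\sum_{u\in I}\omega_u|\langle h_u,f\rangle|^p .\tag{4}$$

Condition on $I$ and on the ties with both ends outside $I$. The $h_u$ are then independent, so Lemma 3 applies to the vectors $\omega_u^{1/p}h_u$. We bound its two terms in turn.

**The error term.** Fix $I$. The vector $h_u$ vanishes on $I$. Elsewhere it is the conditional expectation of $T_k(u,\cdot)$ given the ties within $I^c\cup\{u\}$. Lemma 2 and Jensen's inequality therefore give $E_Q\sigma^p=O(\gamma^{kp})$. Since $n/N\le(k+1)/\eta$, the expected error term is $O((\sqrt k\gamma^k)^p)$.

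**The main term.** The function $\operatorname{sgn}(x)|x|^{p-1}$ is Hölder continuous with exponent $p-1$ and constant $2^{2-p}$. Integrating gives
$$|x+y|^p\le|x|^p+p\operatorname{sgn}(x)|x|^{p-1}y+2^{2-p}|y|^p .$$
Add the independent centered summands of $\langle h_u,f\rangle$ one at a time. This yields an inequality of the type of von Bahr and Esseen (1965): under the conditioning,
$$E|\langle h_u,f\rangle|^p\le2^{2-p}\theta^p\sum_{v\notin I}E_Q|W_{uv}|^p\,|(T^I_{k-1}f)_v|^p .$$
By (1), $E_Q|W_{uv}|^p\le(1+o(1))G_{uv}/\phi^2$. Hence
$$\sup_f\frac1N\sum_{u\in I}\omega_uE|\langle h_u,f\rangle|^p\le(1+o(1))\frac{2^{2-p}\theta^p}{\phi^2}\,\Gamma_I\,\|T^I_{k-1}\|_*^p,$$
where
$$\Gamma_I=\max_v\frac1N\sum_{u\in I}\frac{n\,\omega_uG_{uv}}{\omega_v}.$$

The quantity $\Gamma_I$ does not depend on $A$. It is the largest of $n$ sample means of uniformly bounded numbers, with population means $(G\omega)_v/\omega_v\le1$. Since $N\ge\eta n/(k_0+1)$, Hoeffding's inequality for sampling without replacement and a union bound give $E_I\Gamma_I\le1+o(1)$.

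For fixed $I$, the matrix $T^I_{k-1}$ is a conditional expectation of $T_{k-1}$ with some rows and columns set to zero. So $E_Q\|T^I_{k-1}\|_*^p\le a_{k-1}^p$.

Substituting in (4),
$$E_Q\|T_k'\|_*^p\le(1+o(1))\,\kappa\,a_{k-1}^p+O\big((\sqrt k\gamma^k)^p\big).$$
Take $p$th roots and restore the diagonal. ∎

*Proof of Theorem 1.* We have $a_0\le1+c$. Summing Lemma 4 over $k$ gives $(1-\rho)\sum_{k\le k_0}a_k=O(1)$. With Lemma 1,
$$E_P\|C\|_*=E_Q\|T\|_*\le\sum_{k\le k_0}a_k+(1+c)E_Q\|R\|_F=O(1).$$
By neutrality, $E[Z^2\mid A,Y]=Y^\top CY/n$. The moment condition gives $\|Y\|^2\le n$ and $\frac1n\sum_i|Y_i|^{p/(p-1)}\le1$. Hölder's inequality then gives $Y^\top CY/n\le\|C\|_*$. ∎

## 3 How Strong Homophily Lets Imitation Look Like Causation

We now work in the plain model. For $\lambda>1$, Massoulié (2014) and Mossel, Neeman and Sly (2018) construct labels $\hat X_i\in\{\pm1\}$ from the network alone for which $|\frac1n\sum_iX_i\hat X_i|$ exceeds a positive constant with probability tending to one. Such labels are neutral choices, so Theorem 1 fails above the threshold.

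Those constructions are algorithms designed for the purpose, however, and they do not cover $\lambda=1$. We show that ordinary imitation is enough.

### 3.1 A Word-of-Mouth Model

Give the individuals independent standard Gaussian *leanings* $\xi_i$, independent of $(X,A)$. An **imitation rule of range $t$** sets $Y_i\in\{\pm1\}$ by a fixed measurable function of the unlabeled ball of radius $t$ around $i$ and the leanings in it. The function does not depend on $n$. It is nondecreasing in each leaning, and it almost surely changes sign when all leanings do.

Let $S_t(i)$ be the set of people at distance exactly $t$ from $i$. The *word-of-mouth rule* is
$$Y_i=\operatorname{sgn}\sum_{v\in S_t(i)}\xi_v,$$
with $Y_i=\operatorname{sgn}\xi_i$ if $S_t(i)$ is empty. On a tree this is the result of $t$ rounds of gossip. People first tell their friends their own leaning, and thereafter tell each friend the sum of what they have just heard from the others.

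**Theorem 2.** *Consider the plain model with $d>1$, and fix $t\ge1$.*

*(a) For every imitation rule of range $t$, there is a $V\ge1$ such that $Z\Rightarrow N(0,V)$ and $EZ^2\to V$ as $n\to\infty$.*

*(b) For the word-of-mouth rule,*
$$V\ge\frac{d-1}{\pi d}\,(1+\lambda+\dots+\lambda^t).$$

*(c) If $\lambda\ge1$ and $\epsilon>0$, every imitation rule of range $t$ has $V\le K'(\lambda+\epsilon)^t$, where $K'$ depends only on $d,\theta,\epsilon$.*

The worst-case inflation is thus unbounded exactly when $\lambda\ge1$. Among imitation rules it then grows as $e^{t\log\lambda+o(t)}$. For local rules on regular trees, related bounds on correlations were proved by Backhausz, Szegedy and Virág (2015).

*Proof.* We use two standard facts.

First, for each fixed radius, the empirical distribution of trait-marked balls converges in probability to the distribution of the ball at the root $o$ of a Poisson($d$) Galton–Watson tree. The root's trait is uniform, and each child independently inherits its parent's trait with probability $(1+\theta)/2$ (van der Hofstad 2024, ch. 3). The law of the tree's shape does not involve $\theta$. Given the shape, $E[X_iX_j]=\theta^{\operatorname{dist}(i,j)}$.

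Second, suppose $n$ centered variables bounded by 1 have a dependency graph of maximum degree $\delta\ge1$, and their sum has variance $s^2$. Then the standardized sum is within $O((n\delta^2/s^3)^{1/2})$ of the normal law in Kolmogorov distance (Baldi and Rinott 1989).

**(a)** Given $(X,A)$, the variables $X_iY_i$ are centered. Joining pairs at distance at most $2t$ gives a dependency graph for them. The conditional variance of $Z$ is
$$\frac1n\sum_i\ \sum_{j:\operatorname{dist}(i,j)\le2t}X_iX_j\,E[Y_iY_j\mid A].$$
The inner sum depends only on the marked ball of radius $3t$ around $i$. It is bounded by the size of that ball, which has a bounded second moment. So the conditional variance converges in $L^1$ to
$$V(\theta)=\sum_{\ell=0}^{2t}\mu_\ell\,\theta^\ell,\qquad\mu_\ell=E\sum_{j\in S_\ell(o)}Y_oY_j,\tag{5}$$
where $\mu_\ell$ is computed on the tree.

Here $\mu_0=1$. Every $\mu_\ell$ is nonnegative, because nondecreasing functions of independent variables are nonnegatively correlated (Harris's inequality). Thus $V\ge1$. With probability tending to one, all degrees in $A$ are at most $\log n$. Then $\delta$ is at most a power of $\log n$, and the second fact gives normality.

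**(b)** Write $Y_i=\operatorname{sgn}\langle\alpha_i,\xi\rangle$ with unit vectors $\alpha_i$ determined by $A$. Then $E[Y_iY_j\mid A]=\frac2\pi\arcsin\langle\alpha_i,\alpha_j\rangle$. The power series of $\arcsin x-x$ has nonnegative coefficients, and entrywise powers of a Gram matrix are positive semidefinite. So, as in Nesterov (1998),
$$E[Z^2\mid X,A]\ge\frac2{\pi n}\Big\|\sum_iX_i\alpha_i\Big\|^2\ge\frac2{\pi n}\sum_v\Big(\sum_{i\in S_t(v)}\frac{X_i}{\sqrt{|S_t(i)|}}\Big)^2 .$$
Local convergence and Fatou's lemma give
$$V\ge\frac2\pi\,E\sum_{i,j\in S_t(o)}\frac{\theta^{\operatorname{dist}(i,j)}}{\sqrt{|S_t(i)|\,|S_t(j)|}} .\tag{6}$$

For $0\le k\le t$, the expected number of ordered pairs in $S_t(o)$ at distance $2k$ is $d^{t+k}$. Because offspring numbers are Poisson, the tree seen from such a pair consists of the paths from $o$ to $i$ and $j$, with an independent Galton–Watson tree attached at each of their vertices.

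At most two vertices of these paths lie at any given distance from $i$. Under this law, therefore,
$$E|S_t(i)|\le2\sum_{m=0}^td^{t-m}\le\frac{2d^{t+1}}{d-1},$$
and likewise for $j$. By $1/\sqrt{xy}\ge2/(x+y)$ and Jensen's inequality, these pairs contribute at least
$$\frac2\pi\,\theta^{2k}d^{t+k}\,\frac{d-1}{2d^{t+1}}=\frac{d-1}{\pi d}\,\lambda^k$$
to (6). Sum over $k$.

**(c)** Put $\theta'=\theta/\sqrt{\lambda+\epsilon}$, so that $\theta'<\theta$ and $d\theta'^2<1$. The coefficients in (5) are nonnegative and do not depend on $\theta$. Hence $V(\theta)\le(\lambda+\epsilon)^tV(\theta')$. Theorem 1, applied at $\theta'$, bounds $V(\theta')$ uniformly over rules and ranges. ∎

The tree also shows why Theorem 1 needs $q>2$. Pick a uniformly random node of degree $m$, if there is one. Set $Y_i=\sqrt{n/m}$ on its neighbors and $Y_i=0$ elsewhere. Then $Y$ is neutral and $\frac1n\sum_iY_i^2\le1$, but $EZ^2\to1+(m-1)\theta^2$. Since $m$ is arbitrary, the expected operator norm of $C$ is unbounded for every $\theta>0$.

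## 4 Practical Consequences

### 4.1 Surveys

Let choices lie in $\{\pm1\}$, with population mean $\bar Y$. Call them *non-degenerate* if $P(|\bar Y|\le1-\epsilon)\to1$ for some $\epsilon>0$. A survey draws a simple random sample $\mathcal S$ of $m$ people, independently of everything else. It records only their traits and choices, and computes the sample correlation $\hat r$. The usual test compares $\sqrt m\,\hat r$ with a standard normal, which is the same as Pearson's $\chi^2$ test.

**Corollary.** *(a) Let $\lambda<1$, $m\to\infty$ and $m/n\to0$. Then $\sqrt m\,\hat r\Rightarrow N(0,1)$ for every sequence of non-degenerate neutral choices.*

*(b) In the plain model with $\lambda\ge1$, there are ranges $t_n$ and sample sizes $m\to\infty$ with $m/n\to0$ for which word-of-mouth choices are non-degenerate and the test rejects with probability tending to one.*

*Proof.* **(a)** Condition on the population. The numbers $X_i(Y_i-\bar Y)$ are bounded by 2 and have mean square $1-\bar Y^2$. Their mean is $Z/\sqrt n-\bar X\bar Y$. By Theorem 1 this is $O_P(n^{-1/2})$, hence $o_P(m^{-1/2})$.

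Sample means from bounded populations with variance bounded below are asymptotically normal when $m$ and $n-m$ tend to infinity (Hájek 1960). Therefore
$$\frac{\sum_{i\in\mathcal S}X_i(Y_i-\bar Y)}{\sqrt{m(1-\bar Y^2)}}\Rightarrow N(0,1).$$
The sample covariance equals $\frac1m\sum_{\mathcal S}X_i(Y_i-\bar Y)-\bar X_{\mathcal S}(\bar Y_{\mathcal S}-\bar Y)$, and the last term is $O_P(1/m)$. The sample variances are $1+o_P(1)$ and $1-\bar Y^2+o_P(1)$. The claim follows.

**(b)** Let $V_t$ be the limiting variance for word of mouth of range $t$. By Theorem 2(b), $V_t\to\infty$. Fix $t$ and take $m=\lfloor nV_t^{-1/2}\rfloor$.

The local dependence used in Theorem 2(a) gives $\bar Y\to0$ in probability. Hence
$$\sqrt m\,\hat r=\frac1{\sqrt m}\sum_{i\in\mathcal S}X_iY_i+o_P(1).$$
Given the population, the first term has mean $\sqrt{m/n}\,Z$ and variance at most 1. Moreover $\sqrt{m/n}\,Z\Rightarrow N(0,V_t^{1/2})$. Letting $t=t_n\to\infty$ slowly enough gives $m\to\infty$ and $m/n\to0$, with $\bar Y\to0$ and $|\sqrt m\,\hat r|\to\infty$ in probability. ∎

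With four friends on average, the boundary falls where 75% of ties are within type. With a hundred friends it falls at 55%.

Larger sampling fractions can be affected even below the threshold, but only by a bounded amount. Expanding the square gives, for every $m$,
$$E\Big(\frac1{\sqrt m}\sum_{i\in\mathcal S}X_iY_i\Big)^2=1+\frac{m-1}{n-1}\,(EZ^2-1)\le1+\frac{Km}n .$$
Shalizi and Thomas regress on the whole simulated population, so part (a) does not conflict with their simulation.

### 4.2 Community Discovery

Any estimator $\hat X\in\{\pm1\}^n$ computed from the network is neutral. For $\lambda<1$, Theorem 1 therefore gives
$$\frac1n\le\sup_{\hat X}E\Big(\frac1n\sum_iX_i\hat X_i\Big)^2\le\frac Kn ,$$
where random guessing supplies the lower bound. The best attainable overlap below the threshold thus has order exactly $n^{-1/2}$.

For comparison, applying orthogonality directly to (3) gives $E_P\|C\|_F\le\sqrt{n(1+c)e^c}$. This is the second-moment bound mentioned in Section 2. It limits the overlap only to order $n^{-1/4}$, and it protects only surveys with $m=o(\sqrt n)$.

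## 5 Conclusion: Testing Against Every Neutral Model

Below the threshold, the usual survey test is an asymptotically valid test of all neutral models together. The investigator need not specify how people influence one another. At or above it, in the plain model, imitation alone can produce a significant result, and further assumptions about the dynamics are needed.

These conclusions have limits. We have not found the best constant $K$, although Theorem 2(b) shows that in the plain model with $d>1$ it is at least $(d-1)/(\pi d(1-\lambda))$. The networks considered have few short cycles, and the trait is independent of whatever else shapes them. The trait is also binary and balanced. With many categories, communities can be recovered below the Kesten–Stigum threshold (Banks et al. 2016), so the boundary for unrestricted neutral processes must then lie lower. Whether it always coincides with the threshold for recovering communities remains open.
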